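\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\vs}{\varsigma}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}

\title{Sharp Error Rates for Annealed Langevin Monte Carlo\\ in Flow ODE Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ALMC-ODE sampler of \citet{huang} integrates a probability-flow ODE whose velocity is estimated from $n$ weighted annealed Langevin particles. It was introduced with an $\mathcal O(1/n)$ mean squared error bound for small step sizes. We determine when this rate holds, under a weaker assumption on the target. If the initial Gaussian is at least as wide as the tails of the target, the rate holds for all step sizes and all rules for triggering resampling, even when the weights have infinite variance. Otherwise it fails for all sufficiently small step sizes, so the original bound is false as stated. Without resampling, we compute the exact polynomial exponent of the error for every schedule, and the leading constant in the interior of the $1/n$ regime. We then prove a Wasserstein bound for the whole sampler, jointly in the number of particles, the ODE step and the stopping time. Finally, when the smoothing scale and support radius of the target are known, a different estimator built from the same particles attains mean squared error $\exp(-cn^{1/d})$, uniformly up to the terminal time.
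\end{abstract}

\section{Introduction}

Let $\rho\propto e^{-V}$ be a density on $\R^d$ from which samples are required. Local Markov chains mix slowly when $\rho$ has separated modes. An alternative is to transport a Gaussian to $\rho$ along the probability-flow ODE of a stochastic interpolant \citep{albergo}. The velocity of this ODE involves a conditional expectation under $\rho$, which has to be estimated.

\citet{huang} estimates it from one population of $n$ annealed Langevin particles. Each particle is weighted by $\rho/\hat p_K$, where $\hat p_K$ is the average of the $n$ Gaussian kernels used in the last Langevin step. The main error bound of that paper (its Proposition 3) concerns targets that are a compactly supported law convolved with $N(0,\sigma^2I_d)$. It asserts a mean squared error (MSE) of order $1/n$ at each fixed time and point, provided that the Langevin step satisfies $\delta<\min(\epsilon,\sigma^2)$, where $1-\epsilon$ is the stopping time. A joint bound for the Langevin, ODE and sampling errors is left open there.

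The last step of that proof uses a finite second moment of the weights. However, $\hat p_K$ has the tails of a single kernel, and this moment is infinite as soon as $4\delta<\sigma^2$. In this work we analyze the same estimator without moment conditions on the weights. Its MSE turns out to depend on the probability that one particle lands just beyond the edge of the population and takes almost all of the weight.

Write $N(0,\tau_0^2I_d)$ for the initial law of the particles, so that $\tau_0=1$ in \citet{huang}. We prove the following.
\begin{itemize}
\item The $\mathcal O(1/n)$ bound holds for all step sizes if and only if $\tau_0\ge\sigma$, whatever rule triggers resampling. If $\tau_0<\sigma$, it fails for all sufficiently small steps. The target only needs a score that is linear up to a bounded term (Proposition~\ref{p1}).
\item Without resampling, the MSE is $n^{-\min(1,\Theta)+o(1)}$ for an explicit $\Theta$. When $\Theta>1$ we also identify the limit of $n$ times the MSE (Proposition~\ref{p2}).
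\item For $\tau_0\ge\sigma$ we give a joint non-asymptotic bound for the whole sampler. For $d\ge3$ it yields a $W_1$ error of order $n^{-2/(d+2)}\sqrt{\log n}$, which no measure on $n$ points can match (Proposition~\ref{p3}).
\item For every target allowed in \citet{huang}, a polynomial fit to the density values already computed at the particles has MSE at most $C\exp(-cn^{1/d})$. This needs $\sigma$ and a bound on the support, but no condition on $\tau_0$ or the step sizes and no early stopping (Proposition~\ref{p4}).
\end{itemize}

\paragraph{Related work.}
The weights above are deterministic mixture weights \citep{veach,owen}, as in the marginal particle filter \citep{klaas}. \citet{crucinio} prove Monte Carlo rates for marginal particle methods whose weights are bounded above and below. \citet{deligiannidis} treat unbounded weights for a fixed proposal, under moment conditions. Closest to our setting, \citet{aeckerle} study proposals given by kernel density estimates. Their self-normalized bounds require a defensive mixture component, and their lower bound uses a target that changes with $n$. We have no defensive component, and our upper and lower bounds match for each fixed target. We borrow the truncation of weights from \citet{chatterjee}. The transition between a kernel sum dominated by many terms and one dominated by its extreme terms is familiar from the random energy model \citep{derrida,biroli}.

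\citet{ding} and \citet{duan} give end-to-end bounds for flow samplers that draw new Monte Carlo samples for the velocity evaluations, whereas here one population serves all evaluations. \citet{kunkel} obtain Wasserstein rates for flow matching with i.i.d.\ data through kernel density estimation, and the rate in Proposition~\ref{p3} reflects the same balance of bias and variance. Proposition~\ref{p4} builds on the idea of integrating a least-squares fit \citep{portier}. Exponential rates for Gaussian integration of analytic functions are known for designed nodes \citep{irrgeher}. We obtain one for a whole velocity field from the dependent particles of the algorithm.

Section~\ref{s2} recalls the flow and the annealing path, and Section~\ref{s3} specifies the sampler. Section~\ref{s4} states the results, Section~\ref{s5} gives examples, and Section~\ref{s6} lists open questions. Proofs are in the appendices.

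\section{Sampling via Flow ODE}\label{s2}

We write $|\cdot|$ for the Euclidean norm and $\varphi_b$ for the density of $N(0,b^2I_d)$. A positive $C^1$ density $q$ \emph{has scale} $\vs>0$ if $\nabla\log q(y)+y/\vs^2$ is bounded. In that case
\begin{equation}\label{scale}
q(y)=\exp\{-|y|^2/(2\vs^2)+\mathcal O(1+|y|)\}.
\end{equation}
Throughout, $\rho$ has a scale $\sigma$, and $f=\rho/\varphi_\sigma$. Thus $\log f$ is Lipschitz.

\subsection{Stochastic Interpolant and Probability Flow ODE}

Let $(\alpha(t),\beta(t))$ be the linear interpolant $(1-t,t)$, the F\"ollmer interpolant $(\sqrt{1-t^2},t)$, or the trigonometric interpolant $(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. Let $\rho_t$ be the law of $\alpha(t)Z+\beta(t)Y$, where $Z\sim N(0,I_d)$ and $Y\sim\rho$ are independent. Put
\[
\gamma_t^2=\alpha(t)^2+\sigma^2\beta(t)^2,\qquad
\mu_t=\frac{\sigma^2\beta(t)}{\gamma_t^2},\qquad
\vs_t=\frac{\sigma\alpha(t)}{\gamma_t}.
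\]
Then $\mu_t^2\gamma_t^2+\vs_t^2=\sigma^2$ and $\vs_0=\sigma$. For $t<1$, the conditional density of $Y$ given $\alpha(t)Z+\beta(t)Y=x$ is
\begin{equation}\label{post}
q_{t,x}(y)\propto\rho(y)g(t,x,y)\propto f(y)\varphi_{\vs_t}(y-\mu_tx),
\qquad g(t,x,y)=e^{-|x-\beta(t)y|^2/(2\alpha(t)^2)}.
\end{equation}
It has scale $\vs_t$. Denote its mean by $D(t,x)$. The ODE $\dot x_t=v(t,x_t)$ with
\begin{equation}\label{vel}
v(t,x)=\frac{\dot\alpha(t)}{\alpha(t)}x+\chi(t)D(t,x),\qquad
\chi=\dot\beta-\frac{\dot\alpha\beta}{\alpha},
\end{equation}
carries $N(0,I_d)$ to $\rho_t$ \citep{albergo}.

\subsection{Annealed Langevin Monte Carlo}

Fix $K\ge1$, a schedule $0=\lambda_0\le\dots\le\lambda_K=1$, step sizes $\delta_1,\dots,\delta_K>0$, and a width $\tau_0>0$. The intermediate densities are $\pi_k\propto e^{-V_k}$, where
\[
V_k(y)=(1-\lambda_k)\frac{|y|^2}{2\tau_0^2}+\lambda_kV(y).
\]
Set
\[
\sigma_k^{-2}=(1-\lambda_k)\tau_0^{-2}+\lambda_k\sigma^{-2},\qquad
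\kappa_k=1-\delta_k/\sigma_k^2,\qquad b_k=\sqrt{2\delta_k}.
\]
Then $\pi_k$ has scale $\sigma_k$, and uniformly in $y$,
\begin{equation}\label{drift}
y-\delta_k\nabla V_k(y)=\kappa_ky+\mathcal O(1).
\end{equation}

\section{The ALMC-ODE Sampler}\label{s3}

We follow equations (2.16)--(2.20) and (4.4) of \citet{huang}.

\paragraph{Phase 1: weighted particles.}
Draw $Y_0^1,\dots,Y_0^n$ independently from $\pi_0$. For $k=1,\dots,K$, take independent standard Gaussian vectors $\xi_k^i$ and set
\[
m_k^i=Y_{k-1}^i-\delta_k\nabla V_k(Y_{k-1}^i),\qquad
X_k^i=m_k^i+b_k\xi_k^i,\qquad
N_k(y)=\sum_{i=1}^n\varphi_{b_k}(y-m_k^i).
\]
The estimated marginal density is $\hat p_k=N_k/n$. For $k<K$, either keep $Y_k^i=X_k^i$, or draw the $Y_k^i$ independently from the points $X_k^j$ with probabilities proportional to $\pi_k(X_k^j)/N_k(X_k^j)$. A \emph{resampling rule} is any way of making this choice from the history, such as a threshold on the effective sample size. The last generation keeps its weights.

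Let $\cF_k$ be the history up to the points $Y_{k-1}^i$. Given $\cF_k$, the $X_k^i$ are independent, and
\begin{equation}\label{mix}
\E\Big[\sum_i\phi(X_k^i)\Bigm|\cF_k\Big]=\int\phi\,N_k
\end{equation}
whenever $\phi$ is nonnegative or integrable against $N_k$. The function $\phi$ may depend on $\cF_k$.

\paragraph{Phase 2: ODE integration.}
The estimator of $D$ is
\begin{equation}\label{est}
\hat D(t,x)=\frac{\sum_iX_K^i\,g(t,x,X_K^i)\rho(X_K^i)/\hat p_K(X_K^i)}
{\sum_i g(t,x,X_K^i)\rho(X_K^i)/\hat p_K(X_K^i)},
\end{equation}
and $\hat v$ is \eqref{vel} with $\hat D$ in place of $D$. For $\epsilon\in[0,1/4]$ and $M\ge1$, let $h=(1-2\epsilon)/M$ and $t_j=\epsilon+jh$. Starting from an independent $\hat x_0\sim N(0,I_d)$, iterate
\[
\hat x_{j+1}=\hat x_j+h\hat v(t_j,\hat x_j),\qquad 0\le j<M.
\]
Let $\hat\rho$ be the law of $\hat x_M$ given Phase 1. Repeated runs of Phase 2 produce independent draws from this random measure.

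\section{Error Analysis}\label{s4}

The quantity bounded in Proposition 3 of \citet{huang} is
\[
\cE_n(t,x)=\E|\hat D(t,x)-D(t,x)|^2,\qquad 0\le t<1,\quad x\in\R^d.
\]
Indeed, the population ratio used there equals $D$ by \eqref{mix}. The MSE of the full velocity is $\chi(t)^2\cE_n(t,x)$. Constants below may depend on $d$, $\rho$, $\tau_0$, $K$, $(\lambda_k)$ and $(\delta_k)$. In Propositions~\ref{p1} and~\ref{p2} they may also depend on $(t,x)$.

\begin{assump}\label{a1}
$V$ is $C^1$, and $\sup_y|\sigma^2\nabla V(y)-y|\le R$ for some $\sigma,R>0$.
\end{assump}

\begin{assump}\label{a2}
$\rho=\nu*\varphi_\sigma$ for a probability measure $\nu$ supported in $\{|\omega|\le R\}$.
\end{assump}

Assumption~\ref{a2} is the hypothesis of \citet{huang}. It implies Assumption~\ref{a1}, because $y-\sigma^2\nabla V(y)$ is then the mean of a tilt of $\nu$. Assumption~\ref{a1} also covers, for example, logistic regression posteriors with prior $N(0,\sigma^2I_d)$.

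\paragraph{When the Monte Carlo rate holds.}

\begin{proposition}\label{p1}
Suppose Assumption~\ref{a1} holds. Fix $K$, the schedule $(\lambda_k)$ and any resampling rule.
\begin{enumerate}
\item[(a)] Let $\tau_0\ge\sigma$. For all step sizes, all $t\in[0,1)$ and all $x$, there is $C<\infty$ such that $\cE_n(t,x)\le C/n$ for every $n\ge1$.
\item[(b)] Let $\tau_0<\sigma$. Take $t$ small enough that $\vs_t>\tau_0$, and take $\theta\in(\tau_0^2/\vs_t^2,1)$. There is $\delta_*>0$ such that, if $\max_k\delta_k\le\delta_*$, then for every $x$ we have $\cE_n(t,x)\ge n^{-\theta}$ for all large $n$.
\end{enumerate}
\end{proposition}

With $\tau_0=1$, the condition $\delta<\min(\epsilon,\sigma^2)$ is therefore unnecessary when $\sigma\le1$ and insufficient when $\sigma>1$. Widening the initial Gaussian restores the rate for every target in the class.

\paragraph{The exact rate.}
For $\vs,b>0$ and $s\ge0$, write $\tau^2=s^2+b^2$ and define
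\begin{equation}\label{Theta}
\Theta(\vs,s,b)=
\begin{cases}
\infty,&\vs\le b,\\
s^2/(\vs-b)^2,&b<\vs\le\tau^2/b,\\
\tau^2/(\vs^2-\tau^2),&\vs>\tau^2/b.
\end{cases}
\end{equation}
Without resampling, the widths of the centers $m_k^i$ and of the particles $X_k^i$ are given by
\begin{equation}\label{rec}
s_k=|\kappa_k|\tau_{k-1},\qquad\tau_k^2=s_k^2+2\delta_k,\qquad 1\le k\le K.
\end{equation}

\begin{proposition}\label{p2}
Suppose Assumption~\ref{a1} holds and no resampling is performed. Let $\tau_0$ and the step sizes be arbitrary, and put $\Theta=\Theta(\vs_t,s_K,b_K)$. Then
\begin{equation}\label{exact}
\cE_n(t,x)=n^{-\min(1,\Theta)+o(1)}.
\end{equation}
If $\Theta>1$, let $p_K$ be the density of $X_K^1$ and let $\psi(y)=(y-D(t,x))q_{t,x}(y)/p_K(y)$. Then
\begin{equation}\label{const}
\lim_{n\to\infty}n\,\cE_n(t,x)=\E\big|\psi(X_K^1)-\E[\psi(X_K^1)\mid m_K^1]\big|^2\in(0,\infty).
\end{equation}
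\end{proposition}

In the usual case $b_K\le s_K$, the condition $\Theta>1$ reads
\[
\vs_t<s_K+\sqrt{2\delta_K}.
\]
The ideal weights $\rho/p_K$ give a finite asymptotic variance under the weaker condition $\vs_t<\sqrt2\,\tau_K$. Between the two thresholds, estimating $p_K$ costs a power of $n$. Below the first threshold it costs nothing, since \eqref{const} is at most the ideal asymptotic variance $\E|\psi(X_K^1)|^2$.

\paragraph{A joint bound for the sampler.}
Let $W_p$ be the Wasserstein distance of order $p$. Put $\bar d=d$ if $d\ge3$. If $d\le2$, let $\bar d$ be any fixed number greater than $2$.

\begin{proposition}\label{p3}
Suppose Assumption~\ref{a2} holds and $\tau_0\ge\sigma$. Use the F\"ollmer interpolant, any step sizes and any resampling rule. There is a constant $C$, independent of $n\ge2$, $t$, $\epsilon$ and $M$, such that
\begin{equation}\label{avg}
\int\cE_n(t,x)\,\rho_t(dx)\le\frac{C\log n}{n(1-t)^{d/2}},\qquad 0\le t<1,
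\end{equation}
and, for $p\in\{1,2\}$,
\begin{equation}\label{joint}
\E\,W_p^p(\hat\rho,\rho)\le C(\log n)^{p/2}\Big\{(\epsilon+h)^p+\frac1{n(\epsilon+h)^{\bar d/2}}\Big\}.
\end{equation}
\end{proposition}

The Langevin discretization affects $C$ but contributes no bias term. For $d\ge3$, the choice $\epsilon+h\asymp n^{-2/(d+2)}$ gives $\E W_1(\hat\rho,\rho)\le Cn^{-2/(d+2)}\sqrt{\log n}$. By contrast, every measure on $n$ points is at $W_1$ distance at least $cn^{-1/d}$ from $\rho$. This is because $\rho$ is bounded, so $n$ balls of radius $2cn^{-1/d}$ carry at most half of its mass when $c$ is small. Phase 2 therefore improves on the weighted particles by a power of $n$.

\paragraph{Beyond the Monte Carlo rate.}
Computing the weights already gives $f(X_K^i)$ up to a common factor, if $\sigma$ is known. Gaussian integration by parts in \eqref{post} gives
\begin{equation}\label{ibp}
D(t,x)=\mu_tx+\vs_t^2\,\frac{(\nabla f*\varphi_{\vs_t})(\mu_tx)}{(f*\varphi_{\vs_t})(\mu_tx)},
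\end{equation}
and the ratio has norm at most $R/\sigma^2$. For $n\ge200$, let $L$ be the largest integer with $\binom{L+d}{d}\le n/200$. Let $P$ minimize $\sum_i(P(X_K^i)-f(X_K^i))^2$ over polynomials of degree at most $L$.

Define $\tilde D$ by replacing $f$ with $P$ in \eqref{ibp} and projecting the ratio onto the centered ball of radius $R/\sigma^2$. The ratio is taken to be zero if its denominator vanishes. The convolutions are explicit polynomials, and the unknown common factor cancels. Let $\tilde v$ be the corresponding velocity.

\begin{proposition}\label{p4}
Suppose Assumption~\ref{a2} holds. For any $\tau_0$, step sizes and resampling rule, there are $C,c>0$ such that, for all $n\ge200$,
\begin{equation}\label{exp}
\E\sup_{0\le t<1}\ \sup_{|x|\le n^{1/(2d)}}|\tilde v(t,x)-v(t,x)|^2\le C\exp(-cn^{1/d}).
\end{equation}
If Phase 2 is run with $\tilde v$, the F\"ollmer interpolant and $\epsilon=0$, its conditional output law $\tilde\rho$ satisfies $\E W_2^2(\tilde\rho,\rho)\le C\{M^{-2}+\exp(-cn^{1/d})\}$.
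\end{proposition}

This last result concerns fixed dimension and exact evaluations of $V$. It relies on polynomial extrapolation, and we make no claim about its numerical stability.

\section{Examples}\label{s5}

The numbers in this section are evaluations of \eqref{Theta}, not simulation results.

\subsection{A Gaussian counterexample}
Take $\rho=N(0,2)$ on $\R$, $\tau_0=1$, $K=1$ and $\delta_1=0.02$. Use the F\"ollmer interpolant at $t=\epsilon=0.1$. All hypotheses of Proposition 3 of \citet{huang} hold. Here $\vs_t^2=1.98/1.01$, $s_1=0.99$ and $b_1=0.2$, so
\[
\cE_n(t,x)=n^{-\Theta+o(1)},\qquad\Theta\approx0.68.
\]
The ideal weights have finite variance in this example, because $\vs_t^2<2\tau_1^2=2.0402$. For $\rho=N(0,9)$, the same settings give $\Theta\approx0.14$.

\subsection{Gaussian mixtures}
The two mixture benchmarks in \citet{huang} have $\sigma^2=0.01$ and $\sigma^2=0.1$, with $\tau_0=1$. Propositions~\ref{p1}(a) and~\ref{p3} apply to both. The second benchmark uses steps between $0.1$ and $1$, which the condition $\delta<\sigma^2$ excludes. The Allen--Cahn benchmark has a quartic potential and lies outside the assumptions of both papers.

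\section{Conclusion}\label{s6}

The validity of the $1/n$ rate for ALMC-ODE is decided by the width of the particle population relative to the tails of the target. Starting with $\tau_0\ge\sigma$ guarantees this rate for every schedule. For smoothed compactly supported targets, it also gives a joint bound for both phases.

Several questions remain. Our constants are not explicit in $d$, $R/\sigma$ or the annealing schedule, and they may be very large. In particular, \eqref{joint} does not say how to choose $K$. At $\Theta=1$ we determine the error only up to a factor $n^{o(1)}$. The exact exponent with resampling and $\tau_0<\sigma$ is also open.

\appendix

\section{Proof of Proposition~\ref{p1}}\label{A}

\paragraph{Step 1: Conventions.}
The letters $C,c,\eta$ denote positive constants independent of $n$, and $\ell=\sqrt{2\log n}$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $\mathcal O(n^{-1-\eta})$ for some $\eta>0$. We use Chernoff's bound in the following form: a sum $S$ of independent variables in $[0,B]$ satisfies
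\[
\Pp(|S-\E S|\ge\E S/2)\le2e^{-\E S/(12B)}.
\]

Let $\Xi=\max_i(|m_K^i|+|X_K^i|)$. Resampling cannot increase the largest norm in a population. By \eqref{drift}, $\Xi$ is therefore at most a constant times one plus the largest norm of $n(K+1)$ standard Gaussian vectors. Hence, for every event $E$, $p\in\{1,2\}$ and $n\ge2$,
\begin{equation}\label{max}
\Pp(\Xi>u)\le Cne^{-cu^2},\qquad
\E[(1+\Xi)^p\one_E]\le C(\log n)^{p/2}\Pp(E)+Cn^{-2}.
\end{equation}
The second bound follows by splitting at a large multiple of $\ell$. Since $|\hat D|\le\Xi$, each $\cE_n$ is finite, and we may assume that $n$ is large.

For $w\in\mathbb Z^d$ let $Q_w=w+[0,1)^d$. We say that a random population of $n$ points \emph{covers} $\bar\tau>0$ if the following holds for each $\tau'\in(0,\bar\tau)$: for some $c>0$, w.h.p.\ every cube $Q_w$ with $|w|\le\tau'\ell$ contains at least $cn\exp\{-|w|^2/(2\tau'^2)\}$ of the points. A population that covers $\bar\tau$ covers every smaller number.

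If the points are independent given some $\sigma$-field, it suffices to check this property for the conditional expected counts. Indeed, suppose it holds for the expected counts at some $\tau''\in(\tau',\bar\tau)$. For $|w|\le\tau'\ell$, these expectations are then at least $cn^{1-\tau'^2/\tau''^2}$. Chernoff's bound and a union bound over $\mathcal O(\ell^d)$ cubes show that w.h.p.\ all these counts are at least half of their expectations.

\paragraph{Step 2: One Langevin move.}
In this step, fix $k$ and suppose that $(Y_{k-1}^i)$ covers $\bar\tau$. Drop the index $k$ from $X^i,m^i,N,\cF,\kappa,b$. Put $s=|\kappa|\bar\tau$ and $\tau^2=s^2+b^2$. For $u>0$ define
\[
J(u)=\min_{0\le\zeta\le1}\Big\{\zeta^2+\frac{(u-s\zeta)^2}{b^2}\Big\}
=\begin{cases}u^2/\tau^2,&su\le\tau^2,\\1+(u-s)^2/b^2,&su>\tau^2.\end{cases}
\]
The function $(J(u)-1)/u^2$ equals $\tau^{-2}-u^{-2}$ on the first range and $(1-s/u)^2/b^2$ on the second. It is continuous and strictly increasing from $-\infty$ to $b^{-2}$, with value $b^2/\tau^4$ at the junction. Solving $(J(u)-1)/u^2=\vs^{-2}$ shows that
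\begin{equation}\label{sign}
J(u)-1-u^2/\vs^2\quad\text{has the same sign as}\quad u^2/\vs^2-\Theta(\vs,s,b).
\end{equation}
Since $J(\tau)=1$, it follows that $\Theta(\vs,s,b)>1$ whenever $\vs\le\tau$.

\begin{lemma}\label{l1}
Let $u>0$ and $a>J(u)/u^2$. There is $c>0$ such that w.h.p.
\[
N(y)\ge cn\,e^{-a|y|^2/2}\quad\text{for all }|y|\le u\ell.
\]
\end{lemma}

\begin{proof}
By continuity, there are $\zeta\in[0,1)$ and $\tau'\in(0,\bar\tau)$ with
\[
a_0:=u^{-2}\{\zeta^2+(u-|\kappa|\tau'\zeta)^2/b^2\}<a.
\]
Work on the covering event for $\tau'$. Given $|y|\le u\ell$, put $y'=\pm\tau'\zeta y/u$, with the sign of $\kappa$. For large $n$, the cube $Q_w$ containing $y'$ has $|w|\le|y'|+\sqrt d\le\tau'\ell$. It thus contains at least $cn\exp\{-\zeta^2|y|^2/(2u^2)-C|y|\}$ of the points $Y_{k-1}^i$. By \eqref{drift}, the corresponding centers satisfy
\[
|y-m^i|\le\big|u-|\kappa|\tau'\zeta\big|\,|y|/u+C.
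\]
Summing their kernels gives $N(y)\ge cn\exp\{-a_0|y|^2/2-C|y|\}$. The gap $a-a_0$ absorbs the linear term.
\end{proof}

For a density $q$, write $W^i=q(X^i)/N(X^i)$ and $S=\sum_iW^i$.

\begin{lemma}\label{l2}
Let $q$ have scale $\vs$, and let $0<\theta<\Theta(\vs,s,b)$. There are $\eta>0$ and an event $\Omega\in\cF$, holding w.h.p., with the following property. On $\Omega$, the set $A=\{q\le n^{-\eta}N\}$ satisfies
\begin{gather}
\int_{A^c}N+\int_{A^c}(1+|y|^2)q\le Cn^{-\theta},\label{t1}\\
\int_A(1+|y|^2)\frac{q^2}N\le Cn^{-\min(1,\theta)}.\label{t2}
\end{gather}
Moreover, the event $E=\Omega\cap\{X^i\in A\text{ for all }i\}\cap\{1/3\le S\le2\}$ satisfies $\Pp(E^c)\le\Pp(\Omega^c)+Cn^{-\theta}$.
\end{lemma}

\begin{proof}
Choose $u$ with $\theta<u^2/\vs^2<\Theta(\vs,s,b)$. By \eqref{sign}, we can choose $a>J(u)/u^2$ and $0<a'<\vs^{-2}$ such that
\begin{equation}\label{choice}
a'u^2>\theta,\qquad(a-a')u^2<1.
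\end{equation}
Let $G=\{|y|\le u\ell\}$, and let $\Omega$ be the event of Lemma~\ref{l1}. By \eqref{scale}, $(1+|y|^2)q(y)\le Ce^{-a'|y|^2/2}$.

On $\Omega$ we have $q/N\le Cn^{-1+(a-a')_+u^2}$ throughout $G$. For small $\eta$ and large $n$, it follows that $G\subset A$, and also that
\begin{equation}\label{tail}
\int_{G^c}(1+|y|^2)q\le C\ell^dn^{-a'u^2}\le Cn^{-\theta-\eta}.
\end{equation}
Since $N<n^\eta q$ on $A^c\subset G^c$, this proves \eqref{t1}.

On $A\setminus G$ we have $q^2/N\le q$, so \eqref{tail} controls this part of \eqref{t2}. On $G$, the integrand is at most $Cn^{-1}e^{-(2a'-a)|y|^2/2}$. If $a<2a'$, its integral is $\mathcal O(1/n)$. Otherwise, by \eqref{choice}, its integral is at most
\[
C\ell^dn^{-1+(a-2a')u^2}\le C\ell^dn^{-a'u^2}\le Cn^{-\theta}.
\]

Finally, on $\Omega$, the conditional probability that some $X^i$ lies outside $A$ is at most $\int_{A^c}N$. The sum $\sum_iW^i\one_A(X^i)$ has conditionally independent terms in $[0,n^{-\eta}]$ and conditional mean $\int_Aq=1-\mathcal O(n^{-\theta})$. By Chernoff's bound it lies in $[1/3,2]$, except with probability $2\exp(-cn^\eta)$.
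\end{proof}

\paragraph{Step 3: Propagating the covering property.}

\begin{lemma}\label{l3}
Let $0\le k<K$. Without resampling, $(Y_k^i)$ covers the number $\tau_k$ in \eqref{rec}. If $\tau_0\ge\sigma$, then $(Y_k^i)$ covers $\sigma_k$ under any resampling rule.
\end{lemma}

\begin{proof}
The criterion in Step 1 shows that $(Y_0^i)$ covers $\tau_0=\sigma_0$. Suppose that $(Y_{k-1}^i)$ covers $\bar\tau$, and use the notation of Step 2. Lemma~\ref{l1} applies with $u=\tau$ and any $a>\tau^{-2}$. The conditional expected number of points $X^i$ in $Q_w$ is $\int_{Q_w}N$, so the same criterion shows that $(X^i)$ covers $\tau$. This proves the first claim by induction.

If $\tau_0\ge\sigma$, then $\sigma_k\le\sigma_{k-1}$, so by induction we may take $\bar\tau=\sigma_k$. This gives
\begin{equation}\label{inflate}
\tau^2=(1-\delta_k/\sigma_k^2)^2\sigma_k^2+2\delta_k=\sigma_k^2+\delta_k^2/\sigma_k^2>\sigma_k^2.
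\end{equation}
Thus $(X^i)$ covers $\sigma_k$. Draw a resampled population whether or not the rule uses it. It suffices to show that this population also covers $\sigma_k$.

Take $q=\pi_k$. By \eqref{inflate}, Lemma~\ref{l2} applies with some $\theta>1$, so $S\le2$ w.h.p. Lemma~\ref{l1} with $\tau^{-2}<a<\sigma_k^{-2}$ shows that w.h.p.\ $\pi_k/N\le C/n$ on $\{|y|\le\tau\ell\}$.

Fix $\tau''<\sigma_k$ and a cube with $|w|\le\tau''\ell$. Its total weight $\sum_iW^i\one_{Q_w}(X^i)$ then has conditionally independent terms in $[0,C/n]$. Its conditional mean is $\pi_k(Q_w)\ge n^{-\tau''^2/\sigma_k^2-o(1)}$. By Chernoff's bound, w.h.p.\ every such cube has weight at least $\pi_k(Q_w)/2$. Given the $X^i$ and their weights, the resampled points are independent, and their expected number in $Q_w$ is then at least
\[
n\pi_k(Q_w)/4\ge cn\exp\{-|w|^2/(2\tau''^2)\}.
\]
The criterion in Step 1 finishes the proof.
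\end{proof}

\paragraph{Step 4: The upper bound.}
From now on, $k=K$, $q=q_{t,x}$, $\vs=\vs_t$ and $D=D(t,x)$. Then
\[
\hat D-D=S^{-1}\sum_iW^i(X^i-D).
\]
Suppose that $(Y_{K-1}^i)$ covers $\bar\tau$. Apply Lemma~\ref{l2} and put $T=\sum_iW^i\one_A(X^i)(X^i-D)$. Since $\int(y-D)q=0$, conditional independence and \eqref{mix} give, on $\Omega$,
\[
\E[|T|^2\mid\cF]\le\int_A|y-D|^2\frac{q^2}N+\Big|\int_{A^c}(y-D)q\Big|^2\le Cn^{-\min(1,\theta)}.
\]
On $E$ we have $|\hat D-D|\le3|T|$. On $E^c$ we use \eqref{max}. Hence
\begin{equation}\label{upper}
\cE_n(t,x)\le C_\theta(n^{-1}+n^{-\theta}\log n)\qquad\text{for every }0<\theta<\Theta(\vs,s,b).
\end{equation}
If $\tau_0\ge\sigma$, Lemma~\ref{l3} allows $\bar\tau=\sigma$. Then \eqref{inflate} gives $\tau>\sigma\ge\vs$, so we can take $\theta>1$. This proves (a).

\paragraph{Step 5: The lower bound.}
Let $e_1$ be a unit vector.

\begin{lemma}\label{l4}
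Let $u,\eta_0>0$ and $y_n=u\ell e_1$. Suppose that, with probability tending to one, $|m^1|\le u\ell$ and $q(y_n)\ge n^{\eta_0}N(y_n)$. Then $\cE_n(t,x)\ge n^{-u^2/\vs^2-o(1)}$.
\end{lemma}

\begin{proof}
By \eqref{max}, we may also require $\max_i|m^i|\le C\ell$. Condition on a history with these three properties, and fix $\eta\in(0,\eta_0)$. All $o(1)$ terms below are uniform over such histories.

Since $N(m^1)\ge\varphi_b(0)$, the ratio $q/N$ is bounded by a constant at $m^1$. By continuity, it equals $n^\eta$ at some point $y_*$ of the segment from $m^1$ to $y_n$. Choose a ball $B$ of radius one, centered at distance $3$ from $y_*$, all of whose points are at distance at least $2$ from $D$. Both $\nabla\log q$ and $\nabla\log N$ are $\mathcal O(\ell)$ on $\{|y|\le u\ell+4\}$. Therefore $q/N=n^{\eta+o(1)}$ on $B$, and \eqref{scale} gives
\[
\int_BN\ge n^{-u^2/\vs^2-\eta-o(1)}.
\]
Put $C_0=2\int(1+|y-D|)q$, and define
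\[
E_i=\{X^i\in B\}\cap\Big\{\sum_{j\ne i}W^j(1+|X^j-D|)\le C_0\Big\}.
\]
The two events in this intersection are conditionally independent. By \eqref{mix} and Markov's inequality, the second has conditional probability at least $1/2$.

For large $n$, $X^i\in B$ implies $W^i\ge2C_0$. The $E_i$ are therefore disjoint, and on $E_i$,
\[
|\hat D-D|\ge\frac{2W^i-C_0}{W^i+C_0}\ge1.
\]
It follows that $\Pp(|\hat D-D|\ge1\mid\cF)\ge\frac12\int_BN$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

A standard Gaussian vector satisfies $\Pp(|\xi|>\sqrt d+r)\le e^{-r^2/2}$. Thus any $\mathcal O(n)$ such vectors all have norm at most $\ell':=\ell+\sqrt d+1$ with probability tending to one.

To prove (b), choose $u>\tau_0$ with $u^2/\vs^2<\theta$, and put $\bar s=\tau_0+\sum_{k<K}b_k$. If $\delta_*$ is small enough, then $|\kappa_k|\le1$ for all $k$, $\bar s<u$, and
\[
(u-\bar s)^2/b_K^2>1+u^2/\vs^2.
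\]
By \eqref{drift}, with probability tending to one we have $\max_i|m^i|\le\bar s\ell+\mathcal O(1)$, whatever resampling takes place. In that case $N(y_n)\le n^{1-(u-\bar s)^2/b_K^2+o(1)}$, while $q(y_n)=n^{-u^2/\vs^2+o(1)}$. Lemma~\ref{l4} applies and proves (b). \qed

\section{Proof of Proposition~\ref{p2}}\label{B}

We keep the notation of Appendix~\ref{A}. By Lemma~\ref{l3} we may take $\bar\tau=\tau_{K-1}$, so that $s=s_K$. The upper bound in \eqref{exact} is then \eqref{upper}. The lower bound follows from Step 1 below if $\Theta\le1$, and from Step 2 if $\Theta>1$.

\paragraph{Step 1: The case $\Theta\le1$.}
Iterating \eqref{drift} gives $m^i=sZ^i+\mathcal O(1)$, with independent standard Gaussian vectors $Z^i$ and a deterministic bound on the remainder. Choose $u$ with $u^2/\vs^2>\Theta$, and let $y_n=u\ell e_1$. Using $|y_n-sz|\ge\big|u\ell-s|z|\big|$, we obtain
\begin{align*}
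\E\sum_i\one_{\{|Z^i|\le\ell'\}}\varphi_b(y_n-m^i)
&\le Cn\ell^de^{C\ell}\max_{0\le\zeta\le\ell'/\ell}
\exp\Big\{-\frac{\ell^2}2\Big(\zeta^2+\frac{(u-s\zeta)^2}{b^2}\Big)\Big\}\\
&=n^{1-J(u)+o(1)}.
\end{align*}
All the indicators equal one with probability tending to one. By Markov's inequality, $N(y_n)\le n^{1-J(u)+o(1)}$ with probability tending to one.

By \eqref{sign}, $1-J(u)<-u^2/\vs^2$. Also, the law of $m^1$ does not depend on $n$. The hypotheses of Lemma~\ref{l4} therefore hold. Letting $u^2/\vs^2$ decrease to $\Theta$ gives $\cE_n\ge n^{-\Theta-o(1)}$.

\paragraph{Step 2: The case $\Theta>1$.}
Take $\theta\in(1,\Theta)$, and use the objects from the proof of Lemma~\ref{l2}. By \eqref{choice}, $(2a'-a)u^2>\theta-1>0$, so $a<2a'$.

Write $\hat p=N/n$. Each $\hat p(y)$ is an average of $n$ bounded i.i.d.\ variables with mean $p_K(y)$. On $\Omega$ we have $\hat p(y)\ge ce^{-a|y|^2/2}$ for $y\in G$. Taking expectations and letting $n\to\infty$ gives the same lower bound for $p_K$ on all of $\R^d$. In particular, $\int|\psi|^2p_K<\infty$.

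Let $\psi_n(y)=\one_A(y)(y-D)q(y)/\hat p(y)$. We claim that
\begin{equation}\label{claim}
\E\Big[\one_\Omega\int|\psi_n-\psi|^2\hat p\Big]\to0.
\end{equation}
Since $q/\hat p\le n$ on $A$, the contribution of $G^c$ is at most
\[
2n\int_{G^c}|y-D|^2q+2\int_{G^c}|\psi|^2p_K,
\]
which tends to zero by \eqref{tail}. On $\Omega$ and for $y\in G$, the integrand equals $|y-D|^2q^2(\hat p-p_K)^2/(\hat p\,p_K^2)$. For each fixed $y$, its expectation over $\Omega$ is $\mathcal O(1/n)$. It is also bounded there by
\[
2|y-D|^2q^2(1/\hat p+1/p_K)\le Ce^{-(2a'-a)|y|^2/2}.
\]
Dominated convergence proves \eqref{claim}.

Let $Z_n=n^{-1/2}\sum_i\{\psi(X^i)-\E[\psi(X^i)\mid m^i]\}$. This is a normalized sum of centered i.i.d.\ vectors, and $\E|Z_n|^2$ equals the right-hand side of \eqref{const}. By the central limit theorem and the constancy of this second moment, $|Z_n|^2$ is uniformly integrable.

We have $\sqrt n\,T=n^{-1/2}\sum_i\psi_n(X^i)$, and $\sqrt n\,|\E[T\mid\cF]|\le Cn^{1/2-\theta}$ on $\Omega$. Conditional independence and \eqref{claim} now give $\one_\Omega(\sqrt n\,T-Z_n)\to0$ in $L^2$.

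The sum $\sum_iW^i\one_A(X^i)$ has conditional variance at most $n^{-\eta}$, and on $\Omega$ its conditional mean tends to one. Hence $\one_E/S\to1$ in probability, while $\one_E/S\le3$. It follows that
\[
\sqrt n\,\one_E(\hat D-D)-Z_n=\frac{\one_E}S(\sqrt n\,T-Z_n)+\Big(\frac{\one_E}S-1\Big)Z_n\to0\quad\text{in }L^2.
\]
The event $E$ holds w.h.p., so by \eqref{max} its complement contributes $o(1/n)$ to $\cE_n$. This proves \eqref{const}. The limit is positive because $\psi$ is continuous and nonconstant, and $X^1$ has full support given $m^1$. \qed

\section{Proof of Proposition~\ref{p3}}\label{C}

Here constants are independent of $n,t,\epsilon,M$. Let $z=\hat x_0$, and put
\[
r=\epsilon+h\le1,\qquad\Lambda=(nr^{\bar d/2})^{-1}.
\]
The velocity is evaluated only at times $t_j\le t_{M-1}=1-r$. The bounds \eqref{max} remain true with $\Xi+|z|$ in place of $\Xi$.

\paragraph{Step 1: The exact flow.}
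For the F\"ollmer interpolant, $\chi(t)=(1-t^2)^{-1}$, and \eqref{vel} and \eqref{post} give
\[
v(t,x)=\frac{D(t,x)-tx}{1-t^2}=\frac{\dot\gamma_t}{\gamma_t}x+\frac{\bar\omega(t,x)}{\gamma_t^2}.
\]
Here $\bar\omega(t,x)$ is the mean of $\nu$ tilted by $\exp\{(t\langle x,\omega\rangle-t^2|\omega|^2/2)/\gamma_t^2\}$. The function $\gamma_t$ is smooth and positive on $[0,1]$. Since $|\omega|\le R$ on the support of $\nu$, differentiating the tilt gives
\[
\|\nabla_xv\|\le C,\qquad|v|+|\partial_tv|\le C(1+|x|),\qquad 0\le t\le1.
\]
Let $x_t$ be the exact solution with $x_0=z$. Then $x_t\sim\rho_t$ and $|\dot x_t|+|\ddot x_t|\le C(1+|z|)$. The derivative of $x_t/\gamma_t$ is bounded, so $x_t=\gamma_tz+\mathcal O(1)$.

Put $y_t=\mu_tx_t$. If $\xi$ is an independent standard Gaussian vector, then
\begin{equation}\label{couple}
y_t+\vs_t\xi=(\mu_t\gamma_tz+\vs_t\xi)+\mathcal O(1),\qquad\mu_t\gamma_tz+\vs_t\xi\sim N(0,\sigma^2I_d).
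\end{equation}

\paragraph{Step 2: The estimator near the exact path.}
For $t<1$ and $e\in[-1,1]^d$, set $U=(y-y_t)/\vs_t$ and
\[
\Psi(t,e,y)=\frac{f(y)}{f(y_t)}\,\vs_t^{-d}\varphi_1(U-e)\,(1,U)\in\R\times\R^d.
\]
Write $\Psi=(\Psi_0,\Psi_1)$. Since $\log f$ is Lipschitz and $\vs_t\le\sigma$, we have $\int\Psi_0\,dy\ge c$ and $\int|\Psi|\,dy\le C$.

Suppose that $e=\mu_t(x-x_t)/\vs_t$. By \eqref{post}, $D(t,x)=y_t+\vs_t\int\Psi_1/\int\Psi_0$. The same formula gives $\hat D(t,x)$ when $\int\Psi$ is replaced by $\sum_i\Psi(t,e,X^i)/N(X^i)$.

Let $\tau^2=\sigma^2+\delta_K^2/\sigma^2$ and $G=\{|y|\le\tau\ell\}$, and fix $a\in(\tau^{-2},\sigma^{-2})$. Lemmas~\ref{l1} and~\ref{l3} provide an event $\Omega\in\cF$ with $\Pp(\Omega^c)\le C/n$, on which $N\ge cne^{-a|y|^2/2}$ throughout $G$. Define
\[
F^{\rin}(t,e)=\sum_i\frac{\one_G(X^i)\Psi(t,e,X^i)}{N(X^i)}-\int_G\Psi(t,e,y)\,dy,
\qquad\Delta_t^{\rin}=\sup_e|F^{\rin}(t,e)|.
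\]
Define $F^{\rout}$ and $\Delta^{\rout}_t$ in the same way with $G^c$, and put $\Delta_t=\Delta_t^{\rin}+\Delta_t^{\rout}$. Since $\vs_t\asymp\sqrt{1-t}$, comparing the two ratios yields a constant $c_0>0$ such that
\begin{equation}\label{tube}
\Delta_t\le c_0,\quad|x-x_t|\le c_0\sqrt{1-t}
\quad\Longrightarrow\quad|\hat D(t,x)-D(t,x)|\le C\sqrt{1-t}\,\Delta_t.
\end{equation}

\paragraph{Step 3: Moments of $\Delta_t$.}
For $I\subset\{1,\dots,d\}$, let $\partial_I$ differentiate once in each coordinate of $e$ indexed by $I$. Applying the fundamental theorem of calculus in each coordinate gives
\begin{equation}\label{sob}
\sup_{[-1,1]^d}|F|\le\sum_I\int_{[-1,1]^d}|\partial_IF|\,de
\end{equation}
for smooth $F$. We have $|\dot y_t|\le C(1+|z|)$ and $|\dot\vs_t/\vs_t|\le C/(1-t)$, so $(1-t)|\partial_tU|\le C(1+|z|+|U|)$. Differentiating $\Psi$ therefore gives
\[
|\partial_I\Psi|+(1-t)|\partial_t\partial_I\Psi|\le H_t(y):=C(1+|z|)\varphi_{\vs_t}(y-y_t)\exp(C|U|).
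\]
Note that $\varphi_{\vs_t}(y-y_t)\exp(2C|U|)\le C'\vs_t^{-d}$. Using \eqref{couple}, H\"older's inequality, $a<\sigma^{-2}$ and $\tau>\sigma$, we obtain
\begin{align*}
\E\int H_t^2\,e^{a|y|^2/2}dy
&\le C\vs_t^{-d}\,\E\big[(1+|z|)^2e^{a|y_t+\vs_t\xi|^2/2}\big]\le C(1-t)^{-d/2},\\
\E\int_{G^c}H_t\,dy
&=C\,\E\big[(1+|z|)e^{C|\xi|}\one_{\{|y_t+\vs_t\xi|>\tau\ell\}}\big]\le C/n.
\end{align*}
Condition on $\cF$ and $z$, and let $\partial$ be $\partial_I$ or $\partial_t\partial_I$. By \eqref{mix}, $\partial F^{\rin}$ is a centered sum of independent vectors, with second moment at most $\int_G|\partial\Psi|^2/N$. The first absolute moment of $\partial F^{\rout}$ is at most $2\int_{G^c}|\partial\Psi|$.

Write $\|\cdot\|_2$ for the $L^2(\Pp)$ norm. By \eqref{sob} and Minkowski's inequality,
\begin{equation}\label{mom}
\|\one_\Omega\Delta_t^{\rin}\|_2\le Cn^{-1/2}(1-t)^{-d/4},\qquad\E\Delta_t^{\rout}\le C/n.
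\end{equation}
The same bounds hold for $\sup_e|\partial_tF^{\rin}|$ and $\sup_e|\partial_tF^{\rout}|$, with an extra factor $(1-t)^{-1}$. Integrating them from $0$ to $1-r$ gives
\begin{equation}\label{supmom}
\Big\|\one_\Omega\sup_{t\le1-r}\Delta_t^{\rin}\Big\|_2^2\le C\Lambda,\qquad
\E\sup_{t\le1-r}\Delta_t^{\rout}\le\frac{C(1+\log(1/r))}n\le C\Lambda.
\end{equation}

We can now prove \eqref{avg}. On $\Omega\cap\{\Delta_t\le c_0\}$, \eqref{tube} bounds $|\hat D(t,x_t)-D(t,x_t)|^2$ by $C\{(\Delta_t^{\rin})^2+\Delta_t^{\rout}\}$. By \eqref{mom}, the complementary event has probability at most $Cn^{-1}(1-t)^{-d/2}$. On that event the error is at most $\Xi+C(1+|z|)$. Thus \eqref{mom} and \eqref{max} give \eqref{avg}.

\paragraph{Step 4: The Euler scheme on a good event.}
Put $\Gamma^{\rin}=h\sum_{j<M}(1-t_j)^{-1/2}\Delta_{t_j}^{\rin}$, define $\Gamma^{\rout}$ likewise, and let
\[
\Gamma=r(1+|z|)+\Gamma^{\rin}+\Gamma^{\rout}.
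\]
The numbers $1-t_j$ are $r,r+h,r+2h,\dots$, with $h\le r$. Since $\bar d>2$ and $\bar d\ge d$, \eqref{mom} gives
\begin{equation}\label{Gam}
\|\one_\Omega\Gamma^{\rin}\|_2\le Cn^{-1/2}r^{1/2-\bar d/4}=C\sqrt{r\Lambda},\qquad\E\Gamma^{\rout}\le C/n.
\end{equation}
For a small constant $c_1\in(0,1)$, let
\[
\cG=\Omega\cap\Big\{\sup_{t\le1-r}\Delta_t\le c_0\Big\}\cap\{\Gamma\le c_1\sqrt r\}.
\]
Write $d_j=|\hat x_j-x_{t_j}|$, so that $d_0\le C\epsilon(1+|z|)$. On $\cG$, as long as $j<M$ and $d_j\le c_0\sqrt r$, Step 1 and \eqref{tube} give
\begin{equation}\label{euler}
d_{j+1}\le(1+Ch)d_j+Ch^2(1+|z|)+Ch(1-t_j)^{-1/2}\Delta_{t_j}.
\end{equation}
The discrete Gronwall inequality then gives $d_{j+1}\le C_2\Gamma$, with $C_2$ independent of $c_1$. Choose $c_1\le c_0/C_2$. By induction, the condition $d_j\le c_0\sqrt r$ never fails on $\cG$. Since $|x_1-x_{1-\epsilon}|\le C\epsilon(1+|z|)$, we obtain $|\hat x_M-x_1|\le C\Gamma$ on $\cG$.

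On $\cG$ we also have $\Gamma^{\rout}\le1$. Together with \eqref{Gam} and $\sqrt{r\Lambda}\le r+\Lambda$, this gives
\[
\E[\one_\cG|\hat x_M-x_1|^p]\le C(r^p+\Lambda),\qquad p\in\{1,2\}.
\]

\paragraph{Step 5: The remaining event.}
Apply Markov's inequality using \eqref{supmom}, \eqref{Gam} and the fourth moment of $z$. This gives
\[
\Pp(\cG^c)\le C\{\Lambda+r^2+(n\sqrt r)^{-1}\}\le C(r^2+\Lambda).
\]
The Euler update can be written as
\[
\hat x_{j+1}=(1-a_jt_j)\hat x_j+a_j\hat D(t_j,\hat x_j),\qquad a_j=h/(1-t_j^2)\le1.
\]
If $t_j<1/2$, the norm increases by at most $4h\Xi/3$. If $t_j\ge1/2$, then $\hat x_{j+1}$ is a convex combination of $\hat x_j$ and a vector of norm at most $2\Xi$. Hence $|\hat x_M|\le|z|+2\Xi$ always. By \eqref{max},
\[
\E[\one_{\cG^c}|\hat x_M-x_1|^p]\le C(\log n)^{p/2}(r^2+\Lambda).
\]
Given Phase 1, the pair $(\hat x_M,x_1)$ is a coupling of $\hat\rho$ and $\rho$. This proves \eqref{joint}. \qed

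\section{Proof of Proposition~\ref{p4}}\label{D}

For each of the three interpolants, $\mu_t$ and $\chi(t)\vs_t^2$ are bounded on $[0,1)$. In particular $|\tilde v-v|\le C$ everywhere, so we may assume that $n$ is large. Then $L\asymp n^{1/d}$. All polynomials below have degree at most $L$.

We use the Remez inequality of \citet{brudnyi}: if $B\subset\R^d$ is a convex body and $A\subset B$ has positive volume, then every such polynomial $Q$ satisfies
\begin{equation}\label{remez}
\sup_B|Q|\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}A}\Big)^L\sup_A|Q|.
\end{equation}

\paragraph{Step 1: The particles control all polynomials.}
We adapt the double-sampling argument of \citet{haussler}. Condition on $\cF$. Choose $r_0$ with $\Pp(b_K|\xi|>r_0)\le1/4$, and let $B_i$ be the ball of radius $r_0$ about $m^i$. Call $Q$ \emph{large} if $\sup_{B_i}|Q|\ge C_1^L$ for every $i$.

For a large $Q$, \eqref{remez} shows that $B_i\cap\{|Q|\le1\}$ has volume at most $4d\operatorname{vol}(B_i)/C_1$. The density of $X^i$ is at most $\varphi_{b_K}(0)$. We may thus fix $C_1$, depending only on $d$ and $b_K$, such that $\Pp(|Q(X^i)|\le1\mid\cF)\le1/2$ for all $i$ and all large $Q$.

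Let $\mathcal B$ be the event that some large $Q$ satisfies $|Q(X^i)|\le1$ for all $i$. Draw a conditionally independent copy $(\bar X^i)$ of $(X^i)$. For a fixed large $Q$, Markov's inequality shows that, with probability at least $1/3$, at least $n/4$ indices have $|Q(\bar X^i)|>1$. Hence $\Pp(\mathcal B)\le3\Pp(\mathcal B')$, where $\mathcal B'$ is the event that some set $\{|Q|\le1\}$ contains every $X^i$ and misses at least $n/4$ of the $\bar X^i$.

Swapping the two members of each pair $(X^i,\bar X^i)$ independently with probability $1/2$ preserves their joint law. A fixed subset of the $2n$ points has the property in $\mathcal B'$ with probability at most $2^{-n/4}$ over the swaps. Each of the classes $\{Q\le1\}$ and $\{Q\ge-1\}$ has VC dimension at most $\binom{L+d}d\le n/200$. By Sauer's lemma, the sets $\{|Q|\le1\}$ cut out at most $(400e)^{n/100}$ subsets. Therefore
\[
\Pp(\mathcal B)\le3(400e)^{n/100}2^{-n/4}\le3e^{-n/10}.
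\]

Outside $\mathcal B$, homogeneity gives $\min_i\sup_{B_i}|Q|\le C_1^L\max_i|Q(X^i)|$ for every $Q$. Apply the one-dimensional case of \eqref{remez} on lines through the minimizing center. Markov's polynomial inequality also gives $|\nabla Q(y)|\le L^2\sup_{|y'-y|\le1}|Q(y')|$. We conclude that, outside $\mathcal B$,
\begin{equation}\label{norming}
|Q(y)|+|\nabla Q(y)|\le\{C(1+\Xi+|y|)\}^L\max_i|Q(X^i)|\quad\text{for all }Q\text{ and }y.
\end{equation}

\paragraph{Step 2: Accuracy of the fit.}
Under Assumption~\ref{a2},
\[
f(y)=\int\exp\{\langle y,\omega\rangle/\sigma^2-|\omega|^2/(2\sigma^2)\}\,\nu(d\omega).
\]
Its Taylor polynomial $T_L$ of degree $L$ at zero therefore satisfies
\begin{equation}\label{taylor}
|(f-T_L)(y)|+|\nabla(f-T_L)(y)|\le(C|y|/L)^Le^{C|y|}.
\end{equation}
Let $\eta\in(0,1)$, to be chosen below. In this step, $C$ does not depend on $\eta$. Work on $\mathcal B^c\cap\{\Xi\le\eta\sqrt L\}$. By \eqref{max}, the complement of this event has probability at most $3e^{-n/10}+Cne^{-c\eta^2L}$.

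The vector of values of $Q=P-T_L$ at the particles is an orthogonal projection of the vector of values of $f-T_L$. Hence $\max_i|Q(X^i)|\le\sqrt n\,(C\eta/\sqrt L)^L$. Since $\sqrt n\le C^L$, \eqref{norming} and \eqref{taylor} give
\[
|(P-f)(y)|+|\nabla(P-f)(y)|\le\{(C\eta)^L+(C/\sqrt L)^L\}\,e^{C\sqrt L|y|}.
\]
Here we used $(1+|y|/\sqrt L)^L\le e^{\sqrt L|y|}$.

If $|x|\le n^{1/(2d)}\le C\sqrt L$, the integral of $e^{C\sqrt L|y|}$ against $\varphi_{\vs_t}(y-\mu_tx)$ is at most $C^L$, uniformly in $t$. Fix $\eta$ small enough. For large $n$, replacing $f$ by $P$ then changes the numerator and the denominator in \eqref{ibp} by at most $e^{-L}$ each.

Since $\log f$ is Lipschitz, the true denominator is at least $ce^{-C\sqrt L}$. The true ratio is bounded, so the two ratios differ by at most $Ce^{-L/2}$. The projection does not increase this difference. Combining this with $|\tilde v-v|\le C$ on the exceptional event proves \eqref{exp}.

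\paragraph{Step 3: The output law.}
Since $|\tilde v|\le C(1+|x|)$, all Euler iterates have norm at most $C(1+|z|)$. If $|z|\le cn^{1/(2d)}$ with $c$ small, they stay in the ball appearing in \eqref{exp}. The recursion \eqref{euler} then holds with its last term replaced by $h\sup|\tilde v-v|$, the supremum being that in \eqref{exp}. By Gronwall's inequality, the final error is at most $C\{h(1+|z|)+\sup|\tilde v-v|\}$.

The remaining values of $z$ contribute at most
\[
C\,\E\big[(1+|z|)^2\one_{\{|z|>cn^{1/(2d)}\}}\big]\le C\exp(-c'n^{1/d})
\]
to the mean squared error. Since $h=1/M$, the bound on $\E W_2^2(\tilde\rho,\rho)$ follows. \qed

\end{document}
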